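\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\lm}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Robust Estimation of Mean Values\\ with an Unknown Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many simulations are needed to compute the sharp bounds of the mean value of a bounded black-box quantity, to a small constant accuracy. The uncertainty has dimension $d$. Its density relative to a reference distribution is at most a constant $R\ge2$ and is a nonincreasing function of an unknown norm. For every symmetric log-concave reference, including the uniform distribution on any norm ball, we prove that every adaptive randomized method needs $2^{\Omega(\sqrt d)}$ simulations. For the Gaussian reference this is sharp up to a logarithm in the exponent. For the Euclidean ball the complexity is $2^{\Theta(d)}$. Both lower bounds also hold for estimating the distance of a set from convexity. For that problem in Gaussian space, the best earlier lower bound known to us is $2^{\Omega(d^{1/4})}$, and it covers only nonadaptive methods.
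\end{abstract}

\section{Introduction}

The performance of an uncertain system is often a quantity $\bs Q=q(\bs V,\bs\varDelta)\in[0,1]$ that can be evaluated only by simulation. Here $\bs V$ has a known distribution, and the uncertainty $\bs\varDelta\in\R^d$ is independent of $\bs V$ and has an unknown one. Following Barmish and Lagoa \cite{BL}, Chen \cite{Chen} assumes that the density of $\bs\varDelta$ is a nonincreasing function of a given norm. The extreme values of $\E[\bs Q]$ are then governed by uniform distributions on nested balls. Sample reuse \cite{Chen,CZA} supplies $N$ samples for every ball at an expected cost of at most $N(1+\ln(V_{\max}/V_{\min}))$ simulations. For a fixed ratio of volumes, the dimension plays no role.

The demanding part of this model is that the norm is given. A designer may well believe that small perturbations are more likely than large ones without knowing the exact shape of the level sets. We therefore ask whether the bounds remain efficiently computable when the norm is unknown.

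Fix a {\it reference distribution} $\mu$, by which we mean a distribution on $\R^d$ with an even log-concave density. The main example is the uniform distribution on a norm ball known to contain $\bs\varDelta$. Another is the standard Gaussian distribution. Our assumptions are:

(i) $\bs\varDelta$ has a density $h\le R$ with respect to $\mu$;

(ii) $h(x)$ depends only on $\|x\|$, for some norm $\|\cdot\|$ that is not given;

(iii) $h(x)$ is nonincreasing in $\|x\|$.

\noindent The number $R$ takes the place of $V_{\max}/V_{\min}$. We show that the answer is negative for every reference distribution, already for $R=2$. On the Euclidean ball, a cost polynomial in $d$ is impossible even for norms within a factor $1+\eta$ of the Euclidean one, unless $\eta=O((\ln d)/d)$.

The closest earlier work concerns testing convexity in Gaussian space. By the learning theory of Klivans, O'Donnell and Servedio \cite{KOS}, the distance of a set from convexity can be estimated to constant accuracy with $d^{O(\sqrt d)}$ evaluations. Chen, Freilich, Servedio and Sun \cite{CFSS} proved a lower bound of $2^{\Omega(\sqrt d)}$ for testers that see only independent Gaussian points. When the points may be chosen, Chen, De, Nadimpalli, Servedio and Waingarten \cite{CDNSW} proved that estimating the distance takes $2^{\Omega(d^{1/4})}$ evaluations, provided that all points are fixed before any outcome is seen. We know of no earlier superpolynomial lower bound for adaptive methods. The freedom to choose points can matter greatly: for intersections of a fixed number of halfspaces it removes the dependence on $d$ \cite{DMN}. We prove the lower bound $2^{\Omega(\sqrt d)}$ with no restriction on the choice of points.

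Section 2 defines the bounds and their complexity. Section 3 states the lower bounds and explains the construction. Section 4 shows that reusing one independent sample nearly attains them for the ball and for the Gaussian. Section 5 concludes, and the proofs are in the appendices.

\section{Bounds of Expectation}

Let $\F$ be the class of densities satisfying (i)--(iii). Let $\F_-$ consist of the densities $1_K/\mu(K)$, where $K=-K$ is a convex body with $\mu(K)\ge1/R$. Let $\F_+$ consist of all densities $h\le R$ whose level sets $\{h>t\}$ are convex. Then
\[
\F_-\subset\F\subset\F_+ .
\]
We call $\G$ a {\it unimodal class} if $\F_-\subset\G\subset\F_+$. Besides $\F$, an example is the class of all log-concave $h\le R$. We write $|x|$ for the Euclidean norm, and $\F_\eta$ for the part of $\F$ that arises from norms with
\[
|x|\le\|x\|\le(1+\eta)|x| .
\]

For any class $\G$, the sharp bounds of $\E[\bs Q]$ are
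\[
\underline\M=\inf_{h\in\G}\M(h),\qquad \overline\M=\sup_{h\in\G}\M(h),\qquad\text{where }\ \M(h)=\int\E[q(\bs V,x)]\,h(x)\,d\mu(x).
\]
A {\it simulation} is one evaluation of $q$. A method may choose each point using randomization and all earlier outcomes, and its other computations are free. Let $N(\G,\ep)$ be the least $N$ such that some method making at most $N$ simulations finds $\overline\M$ within $\ep$, with probability at least $2/3$, for every measurable $q$ with values in $[0,1]$. Replacing $q$ by $1-q$ shows that $\underline\M$ has the same complexity.

Throughout, $c$ and $C$ are positive absolute constants that may change from place to place. ``Large'' means larger than an absolute constant.

\section{Exponential Complexity}

The next three theorems hold with absolute constants $\ep_0>0$, $c>0$ and $d_0$. The first says that no choice of bounding set makes the problem easy.

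\begin{theorem}\label{general}
Let $d\ge d_0$ and $R\ge2$. For every reference distribution on $\R^d$ and every unimodal class $\G$,
\[
N(\G,\ep_0)\ge2^{c\sqrt d}.
\]
This remains true if $q$ is known to be an indicator function of $\bs\varDelta$ alone.
\end{theorem}

Appendix A contains the proof. For general $\mu$ it uses the thin-shell theorem of Klartag and Lehec \cite{KL}. The earlier bound of \cite{Kl} would give the exponent $c\sqrt{d/\ln d}$. Neither result is needed for the cube, the Euclidean ball or the Gaussian.

On the Euclidean ball the problem is harder still, and approximate knowledge of the norm is of limited help.

\begin{theorem}\label{ball}
Let $d\ge d_0$ and $R\ge2$, and let $\mu$ be uniform on the Euclidean unit ball. Then $N(\G,\ep_0)\ge2^{cd}$ for every unimodal class $\G$. Moreover,
\[
N(\F_\eta,\ep_0)\ge2^{c\eta d}\qquad\text{for }\ d_0/d\le\eta\le1 .
\]
\end{theorem}

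Appendix B contains the proof. The same construction applies to the distance from convexity,
\[
\mathrm{dist}(A)=\inf\{\mu(A\triangle K):K\text{ convex}\}.
\]
Estimating such a distance is essentially equivalent to tolerant testing at all thresholds \cite{PRR}.

\begin{theorem}\label{testing}
Let $d\ge d_0$ and let $\mu$ be a reference distribution. Suppose that a method finds $\mathrm{dist}(A)$ within $\ep_0$, with probability at least $2/3$, for every Borel set $A$, using adaptive membership queries. Then it makes at least $2^{c\sqrt d}$ queries in the worst case, and at least $2^{cd}$ if $\mu$ is uniform on a Euclidean ball.
\end{theorem}

Appendix C contains the proof. The idea behind all three theorems is to hide an exponentially large system of linear equations modulo $2$ in $q$. One simulation reveals at most one right-hand side, while $\overline\M$ reveals whether the system is solvable or far from solvable. Sparse systems were used for query lower bounds by Bogdanov, Obata and Trevisan \cite{BOT}, and we turn them into independent set problems as in \cite{FGLSS}. Placing such a problem in a convex body takes three steps.

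First, each vertex of a graph is represented by a distant halfspace. A convex set is rewarded for containing the points that lie in this halfspace alone. It is penalized for containing the overlap of two adjacent halfspaces. To bound the gain of {\it every} convex set, we generate samples from all the halfspaces with one random linear map. A convex set that contains two samples contains their midpoint, and for adjacent vertices the midpoint lies in the penalized region.

Second, adjacent halfspaces must overlap substantially, while each halfspace must keep most of its mass to itself. So the graph has to fit into Euclidean space with short edges and without crowding. The Poincar\'e inequality forbids this for the usual expanders. We use the mod $2$ homology cover of a small expanding graph. The embedding of such covers in Hamming space is due to Arzhantseva, Guentner and \v Spakula \cite{AGS}; see also \cite{Ost}. To show that the lifted equations have no short linear dependency, we adapt an idea from Erschler's work on wreath products \cite{Er}.

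Third, this configuration has tiny measure, so we superpose many random copies of it. This follows Nazarov's random polytope \cite{Naz}, which also underlies the construction in \cite{CDNSW}.

\section{Sample Reuse}

The lower bounds are nearly attained by a nonadaptive method. It simulates at independent points drawn from $\mu$ and reuses the outcomes, with different weights, for every density in the class.

\begin{theorem}\label{upper}
Let $d\ge2$, $R\ge2$, $0<\ep<1$, and let $\G$ be a unimodal class.

(a) If $\mu$ is uniform on the Euclidean unit ball, then $N(\G,\ep)\le(6R/\ep)^{2d+2}$.

(b) For the same $\mu$ and $1/d\le\eta\le1$, we have $\ln N(\F_\eta,\ep)\le C(R/\ep)^6\,\eta d\ln(2/\eta)$.

(c) If $\mu$ is standard Gaussian, then $\ln N(\G,\ep)\le C(R/\ep)^4\sqrt d\,\ln d$.
\end{theorem}

Appendix D contains the proof. It follows the low-degree approximation method of \cite{KOS}, and part (c) is a direct consequence of that paper. For fixed $R\ge2$, fixed $\ep\le\ep_0$ and growing $d$, we conclude that
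\[
N(\F,\ep)=2^{\Theta(d)}\ \text{ on the ball},\qquad
2^{\Omega(\sqrt d)}\le N(\F,\ep)\le2^{O(\sqrt d\ln d)}\ \text{ for the Gaussian}.
\]

\section{Conclusion}

The efficiency of robust estimation under radial symmetry depends on knowing the norm. Without that knowledge, a small constant accuracy costs at least $2^{c\sqrt d}$ simulations for every symmetric log-concave reference. On the Euclidean ball, computing the two bounds is as hard as estimating every admissible mean, up to a constant in the exponent.

The accuracy $\ep_0$ produced by our proof is very small. A logarithmic factor remains in the Gaussian exponent, and we do not determine the exponent for other bodies, such as the cube. Theorem \ref{testing} does not address the easier task of distinguishing exactly convex sets from sets far from convex.

\appendix

\section{Proof of Theorem \ref{general}}

The proof rests on five lemmas. The first two construct the equations.

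\begin{lemma}\label{base}
For every large $k$ there is a connected bipartite graph $\Gamma$, whose nodes are called forms and variables, with the following properties.

(a) There are at most $200k$ forms, and at least $25$ times as many forms as variables.

(b) Each variable is red or blue. The neighbors of each form are three red variables and one blue variable. All degrees are at most $D_0=8001$, and all cycles have length at least $c\ln k$.

(c) For every nonempty set of at most $ck$ forms, some red variable has exactly one neighbor in the set.
\end{lemma}

\begin{pf}
Take three red groups and one blue group, each of $k$ variables. Let each of $200k$ forms choose one variable from each group, independently and uniformly.

If a set of $s\le k$ forms violates the conclusion of (c), then $s\ge2$ and it uses at most $s/2$ variables of each red group. For one group this has probability at most $\binom{k}{\lfloor s/2\rfloor}(s/2k)^s\le(es/2k)^{s/2}$. So, for small $c$, property (c) fails with probability at most
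\[
\sum_{2\le s\le ck}\Big(\frac{200ek}{s}\Big)^s\Big(\frac{es}{2k}\Big)^{3s/2}\le\sum_{s\ge2}(C\sqrt c)^s\le\frac14 .
\]
The expected number of cycles of length $2l$ is at most $(200k)^l(4/k)^l=800^l$. Thus, for small $c$, the probability of more than $50k$ cycles shorter than $c\ln k$ tends to zero. On average, a form shares a variable with at most $800$ other forms. By Markov's inequality, used twice, the probability that more than $50k$ forms share variables with more than $8000$ others is at most $2/5$.

Fix an outcome that avoids these three events. Delete the forms of the last kind, and one form from each short cycle. Properties (b) and (c) now hold, and at least $100k$ forms remain on $4k$ variables. Some connected component therefore satisfies (a).
\end{pf}

\begin{lemma}\label{cover}
There are absolute constants $c_0,\theta\in(0,1)$ with the following property. For every large $k$ there are $n$ linear forms over $\mathbb F_2$ in at most $n/25$ variables, each the sum of four variables, and distinct labels $w_1,\dots,w_n\in\{0,1\}^{800k}$, such that:

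(a) any set of fewer than $2^{c_0k}$ forms is linearly independent;

(b) if forms $i\ne j$ share a variable, then the Hamming distance $d_H(w_i,w_j)$ equals $2$;

(c) $\sum_j\theta^{d_H(w_i,w_j)}\le4$ for every $i$.
\end{lemma}

\begin{pf}
Let $E$ be the edge set of $\Gamma$, so that $|E|\le800k$, and fix a node $x_0$. For $w\in\mathbb F_2^E$, let $\partial w$ be the formal sum modulo $2$ of the endpoints of the edges in $w$. The nodes of the cover are the pairs $(x,w)$ with $\partial w=x+x_0$. For every edge $xy$ of $\Gamma$, join $(x,w)$ to $(y,w+xy)$.

Since $\Gamma$ is connected, all its nodes have the same positive number of lifts. The ratio of forms to variables is therefore unchanged. Regard a lifted form as the sum of its four neighbors, and label it by $w$, padded with zeros. The labels are distinct because $w$ determines $x$. Property (b) is immediate.

For (c), fix $(x,w)$. For any node $(x',w')$, the edge set $w+w'$ is an edge-disjoint union of cycles and a possibly empty path starting at $x$. There are at most $D_0^l$ such paths of length $l$, and at most $208kD_0^l$ cycles of length $l$. Hence the sum in (c) is at most
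\[
\sum_{l\ge0}(D_0\theta)^l\prod_{\text{cycles }Z}(1+\theta^{|Z|})
\le\frac1{1-D_0\theta}\exp\Big(208k\sum_{l\ge c\ln k}(D_0\theta)^l\Big).
\]
This is at most $4$ for a small absolute constant $\theta$.

For (a), let $\mathcal S$ be a nonempty set of lifted forms with sum zero. If $(x,w)\in\mathcal S$ and $y$ is a neighbor of $x$, then the lifted variable $(y,w+xy)$ occurs in a second member of $\mathcal S$. That is,
\begin{equation}\label{move}
(x',\,w+xy+yx')\in\mathcal S\quad\text{for some neighbor $x'\ne x$ of $y$.}
\end{equation}
Call the restriction of $w$ to the edges at blue variables its {\it blue part}. It consists of one block for each blue variable. Let $\Omega$ be the set of blue parts that occur in $\mathcal S$. For $\omega\in\Omega$, let $S_\omega$ be the set of forms of $\Gamma$ that have a lift in $\mathcal S$ with blue part $\omega$.

When $y$ is red, the move (\ref{move}) preserves the blue part. So no red variable has exactly one neighbor in $S_\omega$, and Lemma \ref{base} gives $|S_\omega|>ck$. Thus $S_\omega$ has at least $ck/D_0$ blue neighbors $y$. For each of them, (\ref{move}) gives an element of $\Omega$ that differs from $\omega$ in block $y$ and nowhere else.

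Let $\bs\omega$ be uniform on $\Omega$, and let $\mathrm{Ent}$ denote entropy in bits. The chain rule gives
\[
\log_2|\mathcal S|\ge\mathrm{Ent}(\bs\omega)\ge\sum_{y\text{ blue}}\mathrm{Ent}(\bs\omega_y\mid\text{all other blocks})\ge ck/D_0 .
\]
The last step holds because each term is at least the probability that $\bs\omega$ can be changed within $\Omega$ in block $y$ alone.
\end{pf}

From now on, $m$ is a large even integer, and we use the forms of Lemma \ref{cover} with $k=\lfloor m/2000\rfloor$. They outnumber the variables and so are dependent. Hence $2^{c_0k}\le n\le2^m$. A vector $b\in\mathbb F_2^n$ of right-hand sides is {\it solvable} if all $n$ equations can be satisfied. It is {\it frustrated} if no assignment satisfies more than $3n/4$ of them.

Let $\A$ be the set of the $16n$ pairs consisting of a form and an assignment to its four variables. Join two pairs by an edge if they give different values to a common variable. Let $\A_b$ be the set of the $8n$ pairs that satisfy their own equation. The largest independent subset of $\A_b$ has as many elements as there are simultaneously satisfiable equations.

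Give each $\al\in\A$ the label of its form. By Lemma \ref{cover}(c), a bounded number of colors suffices to color $\A$ so that distinct vertices with labels at distance less than $20$ get different colors. Append ten bits for each color, equal to $1$ exactly for the color of $\al$. The resulting words have length at most $m/2$. Pad them with zeros to length $m$, and replace the bits by $\pm m^{-1/2}$. We obtain unit vectors $u_\al\in\R^m$ with $\ip{u_\al}{u_\beta}=1-2D_{\al\beta}/m$, where $D_{\al\beta}$ is the Hamming distance of the words, and
\begin{equation}\label{dist}
20\le D_{\al\beta}\le\frac m2\ \ (\al\ne\beta),\qquad
D_{\al\beta}\le22\ \text{ on edges},\qquad
\sum_\beta\theta^{D_{\al\beta}}\le64 .
\end{equation}

Let $L\ge12$ be an absolute constant, to be fixed in the next proof. Put $\Lambda=e^{45L}$, $a=\sqrt{Lm}$ and $a_s=a(1-s/m)$. For vertices $\al$ and edges $\al\beta$, define subsets of $\R^m$ by
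\begin{align*}
H_\al&=\{y:|\ip y{u_\al}|>a_{30}\},\qquad H=\bigcup_\al H_\al,\\
U_\al&=\{y:\ip y{u_\al}\ge a\}\setminus\bigcup_{\gamma\ne\al}H_\gamma,\\
W_{\al\beta}&=\{y:\ip y{u_\al}\ge a_{25},\ \ip y{u_\beta}\ge a_{25}\}\setminus\bigcup_{\gamma\ne\al,\beta}H_\gamma .
\end{align*}
The sets $U_\al$ and $W_{\al\beta}$ are pairwise disjoint subsets of $H$. Hence the function
\[
\phi_b=\sum_{\al\in\A_b}1_{U_\al}-\Lambda\sum_{\text{edges }\al\beta}1_{W_{\al\beta}}
\]
takes values in $\{-\Lambda,0,1\}$, and its value at a given point depends on at most one bit of $b$.

Call a probability density $\lm(y)=\lm_0(|y|^2)$ on $\R^m$ {\it regular} if, for all $s,t\ge0$,
\begin{equation}\label{regular}
\lm_0(t+s)\le e^{-s/4}\lm_0(t),\qquad\text{and}\qquad \lm_0(t+s)\ge e^{-s}\lm_0(t)\ \text{ when }t+s\le2Lm .
\end{equation}
We also write $\lm$ for the measure, and we put $p=\lm\{y_1\ge a\}$ and $v=np$.

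\begin{lemma}\label{gadget}
The constant $L$ can be chosen so that the following hold for all large even $m$ and every regular $\lm$.

(a) $\lm\{|y_1|>a_{31}\}\le4e^{63L}p$ and $0<v\le2^me^{-Lm/4}$.

(b) Let $b$ be solvable, let $I\subset\A_b$ be independent of size $n$, and let $P=\R^m\setminus\bigcup_{\al\notin I}H_\al$. Then $\phi_b\ge0$ on $P$, and $\int_P\phi_b\,\lm\,dy\ge0.99v$.

(c) If $b$ is frustrated and $g\ge0$ is log-concave, then $\int\phi_b\min(g,\lm)\,dy\le0.8v$.
\end{lemma}

\begin{pf}
Let $(Y_1,Y')\in\R\times\R^{m-1}$ have density $\lm$. For $a/2\le r\le a$,
\begin{equation}\label{typical}
\Pr\{Y_1\le r+a/m,\ |Y'|^2\le4m\mid Y_1\ge r\}\ge1-e^{-L/4}-2/m .
\end{equation}
Indeed, when $y_1\ge r$, increasing $y_1$ by $a/m$ increases $|y|^2$ by at least $L$. This gives the term $e^{-L/4}$. Given $Y_1$, the density of $Y'$ is $e^{-|y'|^2/4}$ times a nonincreasing function of $|y'|$. So $|Y'|^2$ is stochastically smaller than $2\chi^2_{m-1}$, and Chebyshev's inequality gives the term $2/m$.

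Take $r=a_{31}$, and translate the part of $\{y_1\ge r\}$ described in (\ref{typical}) by $31a/m$ in the first coordinate. It lands in $\{y_1\ge a,\ |y|^2\le2Lm\}$, and $|y|^2$ grows by at most $63L$. Hence $p\ge\frac12e^{-63L}\lm\{y_1\ge a_{31}\}>0$. Translating $\{y_1\ge0\}$ by $a$ gives $p\le e^{-a^2/4}$. This proves (a).

We now construct the common linear map. Let $(S,\Sigma)$ have the law of $(Y_1,|Y'|)$ given $Y_1\ge a$. Since $m$ is even, there is a matrix $J_0$ that is both orthogonal and skew-symmetric. Let $J=OJ_0O^{T}$, where $O$ is an independent uniformly random orthogonal matrix. Put
\[
T=S\cdot\mathrm{Id}+\Sigma J,\qquad X_\al=Tu_\al .
\]
For every unit vector $u$, the vector $Ju$ is uniform on the unit sphere of $u^\perp$. Therefore
\begin{equation}\label{law}
Tu\ \text{ has density }\ p^{-1}\lm(y)\,1\{\ip yu\ge a\}.
\end{equation}
Also $|Ty|^2=(S^2+\Sigma^2)|y|^2$ for all $y$.

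Let $G_\al$ be the event that $S\le a(1+1/m)$, that $\Sigma^2\le4m$, and that
\[
|\ip{Ju_\al}{u_\beta}|\le\frac{\sqrt L\,D_{\al\beta}}{8m}\qquad\text{for all }\beta\ne\al .
\]
The projection of $u_\beta$ on $u_\al^\perp$ has squared length at most $4D_{\al\beta}/m$. A coordinate of a uniform unit vector in $\R^{m-1}$ exceeds $z$ in absolute value with probability at most $2e^{-(m-1)z^2/2}$. So the condition for one $\beta$ fails with probability at most $2e^{-LD_{\al\beta}/1000}$. By (\ref{dist}) and (\ref{typical}), we can fix $L$ so that $\Pr(G_\al)\ge1-1/400$ for all $\al$ and all large $m$.

On $G_\al$ we have $\ip{X_\al}{u_\al}=S\ge a$ and, for $\beta\ne\al$,
\begin{equation}\label{inner}
\Big|\ip{X_\al}{u_\beta}-S\Big(1-\frac{2D_{\al\beta}}m\Big)\Big|\le\frac{aD_{\al\beta}}{4m}.
\end{equation}
Since $20\le D_{\al\beta}\le m/2$, this gives $|\ip{X_\al}{u_\beta}|\le a_{34}$. Thus $X_\al\in U_\al$ on $G_\al$, and (\ref{law}) yields $\lm(U_\al)\ge0.99p$. The set $P$ contains $U_\al$ for every $\al\in I$. It misses every $W_{\al\beta}$, because each edge has an endpoint outside $I$. This proves (b).

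For (c), put $f=\min(1,g/\lm)$, with $f=0$ where $\lm=0$. Put $\xi_\al=f(X_\al)1_{G_\al}$. Since $b$ is frustrated, the size of any subset of $\A_b$ is at most $3n/4$ plus the number of edges inside it. Apply this to $\{\al\in\A_b:\xi_\al>t\}$ and integrate over $t\in(0,1)$. We get
\[
\sum_{\al\in\A_b}\xi_\al\le\frac{3n}4+\sum_{\text{edges }\al\beta}\min(\xi_\al,\xi_\beta).
\]
By (\ref{law}), $\int_{U_\al}f\lm\,dy\le p(\E\xi_\al+1/400)$. Consequently,
\begin{equation}\label{reward}
\sum_{\al\in\A_b}\int_{U_\al}f\lm\,dy\le0.77v+p\sum_{\text{edges }\al\beta}\E\min(\xi_\al,\xi_\beta).
\end{equation}

Fix an edge $\al\beta$ and let $X=(X_\al+X_\beta)/2$. Then $X=\sigma Tu$ for a fixed unit vector $u$, where $\sigma^2=1-D_{\al\beta}/m\ge1-22/m$. By (\ref{law}), the density of $X$ is at most
\[
\sigma^{-m}\lm(y/\sigma)/p\le e^{12}\lm(y)/p .
\]

Suppose that $G_\al$ and $G_\beta$ both occur. By (\ref{inner}), both $\ip X{u_\al}$ and $\ip X{u_\beta}$ are at least $a(1-9D_{\al\beta}/(8m))\ge a_{25}$. For $\gamma\ne\al,\beta$, the complement of $H_\gamma$ is convex and contains $X_\al$ and $X_\beta$. Hence $X\in W_{\al\beta}$.

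Moreover, $|X_\al|^2=|X_\beta|^2\le2Lm$ and $|X_\al|^2-|X|^2\le44L$. So (\ref{regular}) gives $\lm(X)\le e^{44L}\lm(X_\al)=e^{44L}\lm(X_\beta)$. Log-concavity gives $g(X)\ge\min(g(X_\al),g(X_\beta))$. It follows that $f(X)\ge e^{-44L}\min(\xi_\al,\xi_\beta)$. Therefore
\[
p\,\E\min(\xi_\al,\xi_\beta)\le p\,e^{44L}\,\E[f(X)1_{W_{\al\beta}}(X)]\le\Lambda\int_{W_{\al\beta}}f\lm\,dy .
\]
Substituting this in (\ref{reward}) proves (c).
\end{pf}

To transfer the construction to $\mu$, we use three facts about a log-concave random vector $X\in\R^l$ with mean zero and identity covariance:
\begin{align}
&\mathrm{Var}(|X|^2)\le Cl,\label{thin}\\
&\Pr\{|\ip Xu|>z\}\le2e^{-cz}\quad\text{for $|u|=1$ and $z>0$},\label{borell}\\
&\Pr\{|X|\le z\sqrt l\}\le z^{c\sqrt l}\quad\text{for }0<z<c.\label{small}
\end{align}
They are due to Klartag and Lehec \cite{KL}, Borell \cite{Bor} and Paouris \cite{Pao}, respectively. For independent coordinates, (\ref{thin}) follows from (\ref{borell}). The second moment argument below is in the tradition of \cite{DF}. Put $C_1=128e^{63L}$.

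\begin{lemma}\label{project}
There is an absolute constant $c_1>0$ with the following property. Let $m$ be large and even. Let $\mu$ be a reference distribution and $m\le c_1\sqrt d$, or let $\mu$ be uniform on a centered Euclidean ball and $m\le c_1d$. Then there are a regular density $\lm$, a symmetric convex body $B$ with $\mu(B)\ge0.998$, and a random surjective linear map $\Pi:\R^d\to\R^m$ such that
\[
\Pr\{\Pi x\in H\}\le C_1v\quad(x\in B),\qquad\qquad \E\int_H|f_\Pi-\lm|\,dy\le v/500 .
\]
Here $f_\Pi$ is the density of the image under $\Pi$ of the restriction of $\mu$ to $B$.
\end{lemma}

\begin{pf}
Suppose first that $\mu$ is uniform on a ball $B$, scaled to radius $\sqrt d$. Let $\Pi$ consist of $m$ rows of a uniformly random orthogonal matrix. Then $f_\Pi$ is proportional to $(1-|y|^2/d)_+^{(d-m)/2}$. This density is regular when $2Lm\le d/2$, and we take it as $\lm$.

The probability of $\Pi x\in H_\al$ is largest when $|x|=\sqrt d$. At least half of $B$ lies outside $(1-1/d)B$, and $(1-1/d)a_{30}\ge a_{31}$. So this probability is at most $2\lm\{|y_1|>a_{31}\}$. Lemma \ref{gadget}(a) and a sum over the $16n$ vertices complete this case.

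In the general case, a linear change of variables gives $\mu$ identity covariance. Let $\lm$ be the standard Gaussian density, and let $\Pi$ have independent $N(0,1/d)$ entries. Fix an absolute constant $\delta>0$ with $(\delta+\sqrt{3\delta})C_1\le1/1000$. By (\ref{thin}), there is an absolute constant $t$ for which
\[
B'=\{x:\big||x|^2-d\big|\le t\sqrt d\}
\]
has measure at least $1-\delta$. Let $B=\{x:|x|^2\le d+t\sqrt d\}$, and require $c_1t\le1$. For $x\in B$, the coordinates of $\Pi x$ are independent centered Gaussians of variance at most $1+1/m$. Thus $\Pr\{\Pi x\in H_\al\}\le\lm\{|y_1|>a_{31}\}$, and the first assertion follows. Likewise $\lm(H)\le C_1v$.

By the first assertion, $B\setminus B'$ contributes at most $\delta C_1v$ to the expectation in the second. By Chernoff's bound, the region $|y|^2>4Lm$ contributes at most $2^{m+1}e^{-Lm}$. This is less than $v/1000$, since $v\ge p\ge e^{-2Lm/3}$ for large $m$.

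Let $f_\tau$ be the density of the image of $\mu|_{B'}$, convolved with $N(0,\tau\,\mathrm{Id})$. We claim that, for small $c_1$,
\begin{equation}\label{second}
\E\Big(\frac{f_\tau(y)}{\lm(y)}-1\Big)^2\le3\delta\qquad\text{for }|y|^2\le4Lm,\quad0<\tau\le t/\sqrt d .
\end{equation}
Given this, the Cauchy--Schwarz inequality and the limit $\tau\to0$ in $L_1$ bound the remaining contribution by $\sqrt{3\delta}\,C_1v$, and the lemma follows.

To prove (\ref{second}), write $o(1)$ for quantities that tend to zero with $c_1$, uniformly in everything else. For $x\in B'$, the number $s=|x|^2/d+\tau$ satisfies $m|s-1|\le2c_1t$. So the $N(0,s\,\mathrm{Id})$ density at $y$ is $(1+o(1))\lm(y)$. Hence $\E f_\tau(y)\ge(1-\delta-o(1))\lm(y)$.

Next, $\E f_\tau(y)^2$ is the integral over $(x,x')\in B'\times B'$ of a Gaussian density on $\R^{2m}$, evaluated at $(y,y)$. Its $m$ independent coordinate pairs have variances $s,s'$ and a correlation $\rho'$ with $|\rho'|\le\rho:=|\ip x{x'}|/(|x||x'|)$. Since $s+s'\ge2\sqrt{ss'}$, that density is at most
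\[
\frac{(2\pi)^{-m}}{(ss'(1-\rho'^2))^{m/2}}\exp\Big(-\frac{|y|^2}{\sqrt{ss'}\,(1+\rho')}\Big)\le(1+o(1))\,\lm(y)^2e^{mZ},
\]
where $Z=4L\rho-\frac12\ln(1-\rho^2)$.

Fix $x'$, and let $z_0$ be a large absolute constant. If $Z>z$ with $z\ge z_0$, then $\sqrt{1-\rho^2}\le e^{-z/2}$, and we apply (\ref{small}) to the projection of $x$ on $x'^\perp$. If $Z>z$ with $0<z<z_0$, then $\rho\ge cz$, and we apply (\ref{borell}). In both cases,
\[
\mu\{x\in B':Z>z\}\le2e^{-cz\sqrt d}.
\]
Therefore $\int_{B'}e^{mZ}d\mu(x)\le1+2m\int_0^\infty e^{(m-c\sqrt d)z}dz=1+o(1)$. The left side of (\ref{second}) is thus at most $2\delta+o(1)$, which proves the claim.
\end{pf}

\begin{lemma}\label{family}
Let $\mu$ and $m$ be as in Lemma \ref{project}, and put $\ka_0=(1000\Lambda C_1^2)^{-1}$. There are $\ka\in[\ka_0/2,\ka_0]$ and functions $\Phi_b:\R^d\to\{-\Lambda,0,1\}$ such that:

(a) for each $x$, the value $\Phi_b(x)$ depends on at most one bit of $b$;

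(b) if $b$ is solvable, some symmetric convex body $K$ has $\mu(K)\ge0.99$ and $\int_K\Phi_b\,d\mu\ge0.97\ka$;

(c) if $b$ is frustrated, then $\int_K\Phi_b\,d\mu\le0.82\ka$ for every convex set $K$.
\end{lemma}

\begin{pf}
By Lemma \ref{gadget}(a), $v\le\ka_0/2$ for large $m$. Let $r=\lfloor\ka_0/v\rfloor$ and $\ka=rv$. Take independent copies $\Pi_1,\dots,\Pi_r$ of $\Pi$, and put $E_i=B\cap\Pi_i^{-1}H$. By Lemma \ref{project} and Markov's inequality, each of the following fails with probability at most $1/5$:
\begin{equation}\label{three}
\sum_i\mu(E_i)\le5C_1\ka,\qquad
\sum_{i\ne j}\mu(E_i\cap E_j)\le5C_1^2\ka^2,\qquad
\sum_i\int_H|f_{\Pi_i}-\lm|\,dy\le0.01\ka .
\end{equation}
Fix maps that satisfy all three. Note that $5\Lambda C_1^2\ka^2\le0.005\ka$. Put $\Phi_b(x)=\phi_b(\Pi_ix)$ if $x$ belongs to $E_i$ and to no other $E_j$, and put $\Phi_b(x)=0$ otherwise. Property (a) is clear.

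For (b), take $K=B\cap\bigcap_i\Pi_i^{-1}P$, with $P$ from Lemma \ref{gadget}(b). It contains $B\setminus\bigcup_iE_i$, so $\mu(K)\ge0.99$. A point that lies in $E_i$ alone belongs to $K$ exactly when $\Pi_ix\in P$. Since $0\le\phi_b1_P\le1$,
\[
\int_K\Phi_b\,d\mu\ge\sum_i\int_P\phi_bf_{\Pi_i}\,dy-\sum_{i\ne j}\mu(E_i\cap E_j)\ge0.97\ka .
\]

For (c), let $g_i$ be the density of the image of $\mu|_{K\cap B}$ under $\Pi_i$. Marginals of log-concave functions are log-concave \cite{Pre}, so $g_i$ is log-concave. Also $g_i\le f_{\Pi_i}$, and hence $(g_i-\lm)_+\le|f_{\Pi_i}-\lm|$. Since $\phi_b\le1_H$, Lemma \ref{gadget}(c) gives
\[
\int\phi_bg_i\,dy\le0.8v+\int_H|f_{\Pi_i}-\lm|\,dy .
\]
Therefore
\[
\int_K\Phi_b\,d\mu\le\sum_i\int\phi_bg_i\,dy+\Lambda\sum_{i\ne j}\mu(E_i\cap E_j)\le0.82\ka .
\]
\end{pf}

We can now deduce the theorem, with $\ep_0=\ka_0/(100\Lambda)$. Choose a symmetric convex body $K_0$ with $\mu(K_0)=1/(0.99R)$. If $\mu$ has independent coordinates, take a cube, so that conditioning preserves independence. Apply Lemma \ref{family} to the reference distribution $\mu(\cdot\mid K_0)$, with $m$ the largest even integer not exceeding $c_1\sqrt d$. Put
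\[
q_b=\frac12+\frac{\Phi_b1_{K_0}}{2\Lambda},\qquad\nu=\frac\ka{2\Lambda},\qquad\text{so that }\ \ep_0\le0.04\nu .
\]
If $b$ is solvable, then $\mu(K\cap K_0)\ge1/R$. The corresponding member of $\F_-$ shows that $\overline\M\ge\frac12+0.97\nu$. If $b$ is frustrated, write $h\in\F_+$ as $\int_0^R1_{\{h>t\}}dt$. Lemma \ref{family}(c) then gives
\[
\overline\M\le\tfrac12+0.82R\mu(K_0)\nu\le\tfrac12+0.83\nu .
\]

To obtain indicator functions, replace $q_b$ by the indicator of
\begin{equation}\label{round}
A_b=\{x:lx_1-\lfloor lx_1\rfloor<q_b(x)\}.
\end{equation}
Since $q_b$ takes finitely many values, $\int(1_{A_b}-q_b)f\,d\mu\to0$ as $l\to\infty$ for every $f\in L_1(\mu)$. The indicators of convex sets form a totally bounded subset of $L_1(\mu)$, by Blaschke's selection theorem. So the convergence is uniform over them. Choose $l$ so large that, for every $b$, the replacement changes $\overline\M$ by at most $0.01\nu$. Each value of $1_{A_b}$ still depends on at most one bit of $b$.

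Suppose that a method attains accuracy $\ep_0$ with fewer than $2^{c_0k}$ simulations. Let it accept when its output exceeds $\frac12+0.9\nu$. It accepts each solvable $b$ with probability at least $2/3$, and each frustrated $b$ with probability at most $1/3$.

Compare two distributions of $b$. In the first, $b$ lists the values of the forms at a uniformly random assignment, so $b$ is solvable. In the second, $b$ is uniform on $\mathbb F_2^n$. By Hoeffding's inequality it is then frustrated except with probability at most $2^{n/25}e^{-n/8}<0.1$.

By Lemma \ref{cover}(a), any fewer than $2^{c_0k}$ bits of $b$ are independent and uniform under both distributions. Once its random seed is fixed, the method is a decision tree of depth less than $2^{c_0k}$ on these bits. Each leaf therefore has the same probability in the two cases, and so does acceptance. This contradicts $2/3>1/3+0.1$. Since $k\ge c\sqrt d$, the theorem follows.

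\section{Proof of Theorem \ref{ball}}

In the preceding argument, take $K_0$ to be a concentric ball. Lemma \ref{project} then allows $m$ to be the largest even integer not exceeding $c_1d$. This proves the first assertion.

For the second, we must make the body of Lemma \ref{family}(b) nearly round. Scale $K_0=B$ to radius $\sqrt d$, and write $\mu_0$ for the uniform distribution on it. Fix an absolute constant $s\ge1$ with $5C_1\Lambda e^{-s/2}\le0.01$. Since $\mu_0\{|x|^2<d-s\}\le e^{-s/2}$, the inequality
\begin{equation}\label{deep}
\Lambda\sum_i\mu_0\big(E_i\cap\{|x|^2<d-s\}\big)\le0.01\ka
\end{equation}
fails with probability at most $1/5$. We may therefore require it together with (\ref{three}).

Put $w=s\sqrt m$ and $\psi(t)=w^2-\big(w-(|t|-a_{30})_+\big)_+^2$. For solvable $b$, with $I$ as in Lemma \ref{gadget}(b), define
\[
K'=\big\{x:|x|^2+\psi(\ip{\Pi_ix}{u_\al})\le d\ \text{ for all $i$ and all }\al\notin I\big\}.
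\]
The function $t^2+\psi(t)$ is even and convex, and $\Pi_i^Tu_\al$ is a unit vector. So $K'$ is a symmetric convex body. It contains the body $K$ of Lemma \ref{family}(b), on which all the terms $\psi$ vanish. Since $0\le\psi\le w^2$,
\[
\sqrt{1-s^2m/d}\;B\subset K'\subset B .
\]
If $x\in K'$ and $\Phi_b(x)<0$, then $x\in E_i$ and $\Pi_ix\in W_{\al\beta}$ for some $i$ and some edge with $\al\notin I$. Now $\psi(a_{25})\ge5aw/m>s$, so $|x|^2<d-s$. By (\ref{deep}), $\int_{K'}\Phi_b\,d\mu_0\ge0.96\ka$.

Let $m$ be the largest even integer not exceeding $\min(c_1,1/(2s^2))\,\eta d$. It is large because $\eta d\ge d_0$. Then $(1+\eta)^{-1}B\subset K'\subset B$, so the uniform distribution on $K'$ belongs to $\F_\eta$. Also $\F_\eta\subset\F_+$. The end of Appendix A applies with $0.96$ in place of $0.97$, and gives $N(\F_\eta,\ep_0)\ge2^{c\eta d}$.

\section{Proof of Theorem \ref{testing}}

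For every Borel set $A$,
\[
\mu(A)-\mathrm{dist}(A)=\sup_{K\text{ convex}}\int_K(2\cdot1_A-1)\,d\mu .
\]
Apply Lemma \ref{family} to $\mu$ itself, with the largest $m$ allowed by Lemma \ref{project}. Put $q_b=\frac12+\Phi_b/(2\Lambda)$, and define $A_b$ by (\ref{round}) with $l$ sufficiently large. For $A=A_b$, the supremum is at least $0.96\ka/\Lambda$ if $b$ is solvable. It is at most $0.83\ka/\Lambda$ if $b$ is frustrated.

A bounded number of further queries determines $\mu(A_b)$ within $\ep_0$ with probability $0.99$. Since $2\ep_0\le0.04\ka/\Lambda$, the method then separates solvable from frustrated vectors with probability at least $0.65$. As $0.65>0.35+0.1$, the decision tree argument of Appendix A shows that at least $2^{c_0k}$ queries were made in total. Both bounds follow.

\section{Proof of Theorem \ref{upper}}

Put $\zeta=\ep/(2R)$. We work in $L_2(\mu)$, except in part (a). There we use $L_2(\R^d,dx/\omega_d)$, where $\omega_d$ is the volume of the unit ball, and we set densities equal to zero outside the ball.

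Suppose that a closed subspace has a reproducing kernel $\mathcal K$ with $\int\mathcal K(x,x)\,d\mu\le D$. Let $\mathcal P$ be the orthogonal projection on it. Suppose also that $\|1_K-\mathcal P1_K\|_2\le\zeta$ for every level set $K$ of every density in the class. Then $\|h-\mathcal Ph\|_2\le\ep/2$ for all these densities. Draw independent $X_1,\dots,X_N$ from $\mu$, simulate $Q_i=q(\bs V_i,X_i)$, and put
\[
\widehat\M(h)=\frac1N\sum_iQ_i\,(\mathcal Ph)(X_i)=\Big\langle h,\ \frac1N\sum_iQ_i\,\mathcal K(X_i,\cdot)\Big\rangle .
\]
The bias is at most $\ep/2$ for every $h$. Since $\|h\|_2\le R$, the second expression gives
\[
\E\sup_h|\widehat\M(h)-\E\widehat\M(h)|\le R\sqrt{D/N}.
\]
With $N=\lceil36R^2D/\ep^2\rceil$, all the means, and hence both bounds, are accurate within $\ep$ with probability at least $2/3$. It remains to choose the subspace.

(a) Take the functions whose Fourier transform is supported in $\{|\xi|\le F\}$, where $F=3d/\zeta^2$. Since $\omega_d\le(2\pi e/d)^{d/2}$,
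\[
\mathcal K(x,x)=\omega_d^2(F/2\pi)^d\le(3e/\zeta^2)^d .
\]
A convex subset $K$ of the ball meets every line in an interval. Hence
\[
\|1_K-1_{K+z}\|_2^2\le2|z|\,\omega_{d-1}/\omega_d\le2|z|\sqrt d .
\]
Average over $z\sim N(0,F^{-2}\mathrm{Id})$ and apply Plancherel's theorem. This gives $2(1-e^{-1/2})\|1_K-\mathcal P1_K\|_2^2\le2d/F$, so $\|1_K-\mathcal P1_K\|_2\le\zeta$. The stated bound follows because $12e<33$.

(b) Under $\mu$, the direction $u=x/|x|$ and the variable $t=|x|^d$ are independent and uniform. Up to a null set, a level set has the form $\{t\le\varrho(u)\}$ with $\varrho(u)=\min(1,(r/\|u\|)^d)$. A subgradient of the norm at $u$ has length at most $1+\eta$ and radial component at least $1$. Its tangential component is thus at most $\sqrt{3\eta}$. So $\varrho$ is $d\sqrt{3\eta}$-Lipschitz on the sphere.

Divide the range of $t$ into $j=\lceil2/\zeta^2\rceil$ equal intervals, and average $1_K$ over each interval. The squared error is at most $1/j$. Each average is a $jd\sqrt{3\eta}$-Lipschitz function of $u$. Spherical harmonics of degree greater than $l$ have Laplace eigenvalue at least $ld$. Discarding them therefore adds a squared error of at most $3j^2\eta d/l$.

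With $l=\lceil3j^3\eta d\rceil$, the total squared error is at most $\zeta^2$. The subspace used has dimension $D\le j\binom{d+l}l\le j\,(e(1+1/\eta))^l$, which gives (b).

(c) Every convex set has Gaussian surface area at most $4d^{1/4}$ \cite{Ball}. By \cite{KOS}, its indicator is therefore within $\zeta$ in $L_2(\mu)$ of a polynomial of degree $l=\lceil C\sqrt d/\zeta^4\rceil$. These polynomials form a space of dimension $D\le(d+1)^l$, which gives (c).

\begin{thebibliography}{99}

\bibitem{AGS} G. Arzhantseva, E. Guentner and J. \v Spakula, ``Coarse non-amenability and coarse embeddings,'' {\it Geom. Funct. Anal.}, vol. 22, 2012.

\bibitem{Ball} K. Ball, ``The reverse isoperimetric problem for Gaussian measure,'' {\it Discrete Comput. Geom.}, vol. 10, 1993.

\bibitem{BL} B. R. Barmish and C. M. Lagoa, ``The uniform distribution: a rigorous justification for its use in robustness analysis,'' {\it Math. Control Signals Systems}, vol. 10, 1997.

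\bibitem{BOT} A. Bogdanov, K. Obata and L. Trevisan, ``A lower bound for testing 3-colorability in bounded-degree graphs,'' {\it Proc. FOCS}, 2002.

\bibitem{Bor} C. Borell, ``Convex measures on locally convex spaces,'' {\it Ark. Mat.}, vol. 12, 1974.

\bibitem{CDNSW} Xi Chen, A. De, S. Nadimpalli, R. A. Servedio and E. Waingarten, ``Lower bounds for convexity testing,'' {\it Proc. SODA}, 2025.

\bibitem{CFSS} Xi Chen, A. Freilich, R. A. Servedio and T. Sun, ``Sample-based high-dimensional convexity testing,'' {\it Proc. APPROX/RANDOM}, 2017.

\bibitem{Chen} Xinjia Chen, ``Robust estimation of mean values,'' arXiv:0810.4727, 2008.

\bibitem{CZA} Xinjia Chen, K. Zhou and J. L. Aravena, ``Probabilistic robustness analysis -- risks, complexity and algorithms,'' arXiv:0707.0828, 2007.

\bibitem{DMN} A. De, E. Mossel and J. Neeman, ``Robust testing of low-dimensional functions,'' arXiv:2004.11642, 2020.

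\bibitem{DF} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' {\it Ann. Statist.}, vol. 12, 1984.

\bibitem{Er} A. Erschler, ``On isoperimetric profiles of finitely generated groups,'' {\it Geom. Dedicata}, vol. 100, 2003.

\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' {\it J. ACM}, vol. 43, 1996.

\bibitem{Kl} B. Klartag, ``Logarithmic bounds for isoperimetry and slices of convex sets,'' {\it Ars Inveniendi Analytica}, 2023.

\bibitem{KL} B. Klartag and J. Lehec, ``Thin-shell bounds via parallel coupling,'' arXiv:2507.15495, 2025.

\bibitem{KOS} A. R. Klivans, R. O'Donnell and R. A. Servedio, ``Learning geometric concepts via Gaussian surface area,'' {\it Proc. FOCS}, 2008.

\bibitem{Naz} F. Nazarov, ``On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure,'' {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1807, 2003.

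\bibitem{Ost} M. I. Ostrovskii, ``Low-distortion embeddings of graphs with large girth,'' {\it J. Funct. Anal.}, vol. 262, 2012.

\bibitem{Pao} G. Paouris, ``Small ball probability estimates for log-concave measures,'' {\it Trans. Amer. Math. Soc.}, vol. 364, 2012.

\bibitem{PRR} M. Parnas, D. Ron and R. Rubinfeld, ``Tolerant property testing and distance approximation,'' {\it J. Comput. System Sci.}, vol. 72, 2006.

\bibitem{Pre} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' {\it Acta Sci. Math. (Szeged)}, vol. 34, 1973.

\end{thebibliography}

\end{document}
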